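# Matrix Autoregression with Vector Time Series Covariates: Consistency and Asymptotic Normality without Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Shang and Chen proved that the penalized maximum likelihood estimator of their matrix autoregression with vector covariates is asymptotically normal when the series are jointly stationary. In this paper, we study the same estimator without stationarity. For any lag orders, we show that it is asymptotically normal at almost every value of the coefficients, stable or explosive. With Gaussian errors and no unit root in the covariates, the usual $t$-statistics remain standard normal at almost every value, even when the estimation error is exponentially small. An example with two lags shows that exceptional values exist. For one autoregressive lag and stable covariates, we settle every nonzero value of the autoregressive coefficient: an explicit trace condition is necessary and sufficient for consistency, and it yields a normal or mixed normal limit. The condition covers all non-explosive models, and many models with repeated explosive roots for which unrestricted least squares is inconsistent. For instance, if $X_t=\phi X_{t-1}+E_t$ with $|\phi|>1$, the estimator is consistent if and only if the matrices are square.

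**Keywords:** Matrix Autoregressive Model, Penalized Maximum Likelihood, Unit Roots, Explosive Roots, Kronecker Product

## 1 Introduction

Time series of matrices arise when a quantity is recorded on a spatial grid, or when several indicators are followed in several countries. Sun et al. [2023] forecast such a series $X_t\in\mathbb R^{M\times N}$ from its own past and from a vector series $z_t\in\mathbb R^D$. Their Matrix Autoregression with Auxiliary Covariates (MARAC) is

$$X_t=\sum_{p=1}^PA_pX_{t-p}B_p^\top+\sum_{q=1}^Q\mathcal G_q\times_3z_{t-q}^\top+E_t. \tag{1}$$

Their main result, Theorem 4.2.2, states that the penalized maximum likelihood estimator (PMLE) is $\sqrt T$-asymptotically normal for fixed dimensions, Gaussian errors and jointly stationary series. Stationarity is doubtful for data with stochastic trends or rapid growth, and the estimator does not impose it. We ask how the estimator behaves on the rest of its parameter space.

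Three lines of earlier work are relevant. The first concerns matrix autoregression. Central limit theorems were obtained by Chen et al. [2021] for one lag, by Li and Xiao [2021] for several lags and tensors, and by Hecq et al. [2026] for the likelihood estimator with non-Gaussian errors. The journal version of Sun et al. [2023] adds results for growing grids. These papers work with stable roots. Li and Xiao [2024] and Lopetuso and Caporin [2026] treat series integrated of order one, using error-correction estimators that impose the cointegration ranks.

The second line concerns unrestricted autoregression. Unit roots were analyzed by Chan and Wei [1988] and Sims et al. [1990], and explosive roots by Anderson [1959]. When an explosive root has two independent eigenvectors, least squares is inconsistent [Nielsen, 2008, Phillips and Magdalinos, 2013, Sarkar and Rakhlin, 2019].

The third line concerns nonlinear restrictions with regressors that grow at different rates [Nagaraj and Fuller, 1991, Moon and Schorfheide, 2002]. It is the closest to our local analysis.

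Model (1) raises two difficulties. Its parameter set is curved, and an explosive regressor magnifies the product of two errors of order $T^{-1/2}$ exponentially, so the model cannot simply be linearized. Also, when the unrestricted estimator is inconsistent, consistency must come from the Kronecker structure itself. We obtain three results.

1. For any lag orders, the PMLE is asymptotically normal at almost every coefficient value, as well as at every stationary one, and the covariance formula of the stationary theory remains valid (Theorems 4.2.2 and 4.2.3).
2. For $P=1$ and stable covariates, we characterize consistency exactly and find the limit law whenever it holds (Theorem 4.3.2).
3. For $P=2$, a single simple explosive root can produce a non-normal limit (Proposition 5.2.1).

To our knowledge, no limit theory for this estimator was previously available at explosive roots or general unit roots.

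Several tools are borrowed. The forward solution of the explosive component goes back to Anderson [1959], and its role in inconsistency to Nielsen [2008] and Phillips and Magdalinos [2013]. The unit-root normalization follows Chan and Wei [1988], and the spectral form of the likelihood follows Whittle [1953]. Limits given by projection on a cone originate with Chernoff [1954]. Group actions were used for Kronecker likelihoods, in a different problem, by Derksen and Makam [2021].

Sections 2 and 3 describe the model and the estimator. Section 4 states the theory, Section 5 gives examples, and Section 6 concludes. All proofs are in the appendices.

## 2 Method

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|v\|_\Omega^2=v^\top\Omega v$, and $\Delta|_V$ for the restriction of a linear map to a subspace. Unprimed parameters are true values and primed parameters are candidates.

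Matrices are identified with their vectorizations, so that $B\otimes A$ is the map $Y\mapsto AYB^\top$. A *Kronecker sum* is a map $\mathcal D:Y\mapsto G_1Y+YG_2^\top$. For subspaces $\mathcal L\subset\mathbb R^M$ and $\mathcal R\subset\mathbb R^N$, the space $\mathcal L\otimes\mathcal R$ consists of the matrices with columns in $\mathcal L$ and rows in $\mathcal R$.

### 2.2 MARAC with Unrestricted Roots

Let $x_t=\operatorname{vec}X_t$, $e_t=\operatorname{vec}E_t$ and $\Phi_p=B_p\otimes A_p$. As in Sun et al. [2023], the covariate coefficients are expressed through the kernel Gram matrix $K$, and the covariates follow a vector autoregression:

$$x_t=\sum_{p=1}^P\Phi_px_{t-p}+\sum_{q=1}^QK\gamma_qz_{t-q}+e_t,\qquad z_t=\sum_{q=1}^{\widetilde Q}C_qz_{t-q}+\nu_t .$$

Covariates may be absent. Let $s_t\in\mathbb R^n$ stack the latest $P$ values of $x$ and the latest $\max(Q,\widetilde Q)$ values of $z$. Then

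$$s_t=Fs_{t-1}+\varepsilon_t,\qquad x_t=\Pi s_{t-1}+e_t, \tag{2}$$

where $F$ is the companion matrix, $\Pi$ is its first block row, and $\varepsilon_t$ is $(e_t,\nu_t)$ padded with zeros.

The *roots* are the eigenvalues of $F$. Since $F$ is block triangular, they split into autoregressive roots and covariate roots. A root is stable, unit or explosive according as its modulus is below, equal to or above one. The corresponding spectral subspaces are $V_s,V_u,V_e$, with projectors $\pi_s,\pi_u,\pi_e$. Negative powers of $F$ are taken on $V_e$.

**Assumption 2.2.1.** *The dimensions and lag orders are fixed, $M\ge2$, $K$ is positive definite, and every $\Phi_p\neq0$. The sequences $\{e_t\}$ and $\{\nu_t\}$ are independent of each other. Each is i.i.d. and centered, with finite fourth moments and positive definite covariance, and $\operatorname{Var}(e_t)=\Sigma=\Sigma_c\otimes\Sigma_r$. The initial state $s_0$ is independent of $\{\varepsilon_t\}_{t\ge1}$. If there is an explosive root, $(e_t,\nu_t)$ has a Lebesgue density.*

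This assumption is in force throughout. Suitable innovations can steer $s_t$ to any value. Hence (2) is *controllable*: if $b^\top F^j\varepsilon_1=0$ almost surely for all $j\ge0$, then $b=0$.

## 3 Model Estimation

### 3.1 Penalized Maximum Likelihood Estimator

Let $\beta$ stack all $\operatorname{vec}A_p$, $\operatorname{vec}B_p^\top$ and $\operatorname{vec}\gamma_q$. Under the normalization $\|A_p\|=1$, it ranges over a connected analytic manifold $\mathcal B$ of dimension $k=P(M^2+N^2-1)+QDMN$. Put $\theta=(\beta,\Sigma)$ and $\Omega=\Sigma^{-1}$. The PMLE $\hat\theta$ is any measurable global minimizer of

$$L_T(\theta')=\frac12\log\det\Sigma'+\frac1{2T}\sum_{t=1}^T\|x_t-\Pi(\beta')s_{t-1}\|^2_{\Omega'}+\frac\lambda2\sum_{q=1}^Q\operatorname{tr}(\gamma_q'^\top K\gamma_q')$$

over $\beta'\in\mathcal B$ and positive definite $\Sigma'=\Sigma_c'\otimes\Sigma_r'$. We keep the tuning condition $0\le\lambda=o(T^{-1/2})$ of Sun et al. [2023].

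The sign of $(\hat A_p,\hat B_p)$ is chosen so that $\langle\hat A_p,A_p\rangle\ge0$. Any sign rule that is continuous at the truth gives the same results.

### 3.2 Covariance Estimator

Let $W_t(\beta')$ be the Jacobian of $\beta'\mapsto\Pi(\beta')s_{t-1}$. Let the columns of $\hat U$ be a basis of the tangent space of $\mathcal B$ at $\hat\beta$. Define

$$\hat{\mathcal I}=\frac1T\sum_{t=1}^TW_t(\hat\beta)^\top\hat\Omega\,W_t(\hat\beta),\qquad \hat\Xi=\hat U(\hat U^\top\hat{\mathcal I}\hat U)^{-1}\hat U^\top .$$

Equivalently, $\hat\Xi=\hat H^{-1}\hat{\mathcal I}\hat H^{-1}$ with $\hat H=\hat{\mathcal I}+\sum_p\hat\eta_p\hat\eta_p^\top$, where $\hat\eta_p$ is $\operatorname{vec}\hat A_p$ padded with zeros. This is the sample version of the covariance in Sun et al. [2023], with one adjustment. The information matrix has $P$ null directions, so one rank-one term per lag is needed, as in Li and Xiao [2021]. Computing $\hat\Xi$ requires no knowledge of the roots.

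## 4 Theoretical Analysis

### 4.1 Root Conditions

Extend the innovations to $t\le0$ by independent copies, and define

$$Z=\pi_es_0+\sum_{j\ge1}F^{-j}\pi_e\varepsilon_j,\qquad \mathcal W=V_u\oplus\operatorname{span}\{F^jZ:j\ge0\},$$

$$u_t=\sum_{j\ge0}F^j\pi_s\varepsilon_{t-j}-\sum_{j\ge1}F^{-j}\pi_e\varepsilon_{t+j}.$$

The state grows along $\mathcal W$, and $u_t$ is its stationary remainder. By controllability, $Z$ has a density on $V_e$.

We call $F$ *regular* if each explosive root has geometric multiplicity one. This places no restriction on unit roots. For regular $F$, almost every vector of $V_e$ is cyclic, so $\mathcal W=V_u\oplus V_e$ almost surely.

Write $\Delta=\Pi(\beta')-\Pi$. For a subspace $V$, define the *fiber* and its linearization by

$$\mathcal F(V)=\{\beta'\in\mathcal B:\Delta|_V=0\},\qquad \mathcal T(V)=\{v\in T_\beta\mathcal B:d\Pi(v)|_V=0\}.$$

We call $V$ *clean* if $\mathcal F(V)$ is a submanifold near $\beta$ with tangent space $\mathcal T(V)$ at $\beta$. Let $\rho_1>\dots>\rho_r$ be the distinct root moduli that are at least one. Let $\mathcal W_j$ be the spectral subspace of the roots of modulus at least $\rho_j$. We use either of two conditions.

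- **(C1)** The map $\beta'\mapsto\Delta|_{\mathcal W}$ has constant rank near $\beta$.
- **(C2)** The roots of modulus at least one are simple, and $\mathcal W_1,\dots,\mathcal W_r$ are clean.

Both hold trivially under stationarity. Theorems 4.2.3 and 4.3.2 verify them far beyond that case.

### 4.2 Consistency and Asymptotic Normality

Let $\Gamma$ be the covariance of $(e_t,u_{t-1})$, and define

$$\ell(\theta',\Gamma)=\tfrac12\log\det\Sigma'+\tfrac12\operatorname{tr}\{\Omega'[I,-\Delta]\,\Gamma\,[I,-\Delta]^\top\}.$$

We abbreviate this to $\ell(\theta')$. Let $\Theta^*(Z)$ be its set of minimizers subject to $\beta'\in\mathcal F(\mathcal W)$.

**Proposition 4.2.1.** *For arbitrary roots, $\Theta^*(Z)$ is nonempty and compact, the PMLE exists with probability tending to one, and $\operatorname{dist}(\hat\theta,\Theta^*(Z))\to0$ in probability. If $F$ is regular, then $\hat\theta-\theta=O_P(T^{-1/2})$.*

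The proof is in Appendix B. Now let $\Gamma_s=\operatorname{Var}(\pi_su_t)$, and define the symmetric matrix $\mathcal I$ by $v^\top\mathcal Iv=\operatorname{tr}\{\Omega\,d\Pi(v)\,\Gamma_s\,d\Pi(v)^\top\}$.

**Theorem 4.2.2.** *Suppose that $F$ is regular and that (C1) or (C2) holds. Let the columns of $U$ be a basis of $\mathcal T(\mathcal W)$, and put $\Xi=U(U^\top\mathcal IU)^{-1}U^\top$, with $\Xi=0$ if that space is trivial. Then*

$$\sqrt T(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\Xi),\qquad \hat\Xi\xrightarrow{p}\Xi. \tag{3}$$

The proof is in Appendix C. Under stationarity, $\mathcal W=0$ and $\mathcal I=\mathbb E[W_t^\top\Omega W_t]$, which recovers the theorem of Sun et al. [2023]. In general, $\Xi$ gives zero variance to contrasts that are estimated faster than $\sqrt T$. The next theorem shows that (3) is typical, and part (b) covers those faster contrasts too.

**Theorem 4.2.3** (Almost Every Coefficient). *Fix the dimensions, the lag orders, $K$, and a covariate autoregression whose roots of modulus at least one are simple.*

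*(a) For almost every $\beta\in\mathcal B$, condition (C2) holds, and hence so does (3). If the covariates are stable, then for almost every $\beta$ this remains true after replacing each $B_p$ by $\tau^pB_p$, for every $\tau>0$.*

*(b) Suppose that $e_t$ is Gaussian and the covariates have no unit root. Fix a vector $c\ne0$. For almost every $\beta\in\mathcal B$,*

$$\frac{\sqrt T\,c^\top(\hat\beta-\beta)}{(c^\top\hat\Xi c)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \sum_{t=1}^T\|(\hat\Pi-\Pi)s_{t-1}\|^2_{\hat\Omega}\xrightarrow{d}\chi^2_k .$$

*The standard error $(c^\top\hat\Xi c/T)^{1/2}$ has exact order in probability either $T^{-1/2}$ or $\rho_j^{-T}$ for some $j$.*

The proof is in Appendix D. The rescaling in (a) multiplies all autoregressive roots by $\tau$, so it includes the values at which they cross the unit circle.

### 4.3 A Necessary and Sufficient Condition for One Lag

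Let $P=1$ and $\Phi=B\otimes A$, and let the covariates be stable or absent. Then $V_u$, $V_e$ and $\mathcal W$ lie in the $x$-block of the state. We regard them as spaces of $M\times N$ matrices, and $\pi_e$ as the explosive spectral projector of $\Phi$.

**Definition 4.3.1.** *The coefficient $\Phi$ is* balanced *if, for almost every $Z\in V_e$,*

$$\operatorname{tr}(\mathcal D\pi_e)=0\quad\text{for every Kronecker sum }\mathcal D\text{ that vanishes on }\mathcal W. \tag{4}$$

Condition (4) says that adding one equation to a linear system in $(G_1,G_2)$ does not raise its rank. The coefficients of the system are polynomial in $Z$. Hence (4) holds either for almost every $Z$ or for almost none, and it can be checked by linear algebra at one random $Z$.

Let $\mathbb G$ be the centered Gaussian limit of $\sqrt T$ times the error of the sample second-moment matrix of $(e_t,u_{t-1})$, taken independent of $Z$.

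**Theorem 4.3.2** (First-Order Dichotomy). *Let $A$ and $B$ be any nonzero matrices.*

*(a) If $\Phi$ is balanced, then $\hat\theta$ is consistent and*

$$\sqrt T(\hat\beta-\beta)\xrightarrow{d}\Lambda(Z)\,\mathbb G .$$

*Here $\Lambda(Z)$ is the derivative at $\Gamma'=\Gamma$ of the $\beta$-component of the minimizer of $\ell(\cdot,\Gamma')$ subject to $\beta'\in\mathcal F(\mathcal W)$. The limit is thus centered normal given $Z$. If $\Phi$ is regular, then it is balanced and (3) holds.*

*(b) If $\Phi$ is not balanced, then*

$$\lim_{\epsilon\downarrow0}\ \limsup_{T\to\infty}\ \mathrm P\big(\|\hat B\otimes\hat A-B\otimes A\|\le\epsilon\big)=0 .$$

The proof is in Appendix E. On the fiber, the population loss equals a spectral divergence plus the change in

$$\mathfrak h(\Phi')=\sum_{\mu}\log\max(1,|\mu|),$$

where $\mu$ runs over the eigenvalues of $\Phi'$ with multiplicity. Balance is a first-order condition on $\mathfrak h$. The main work is to show that it makes the truth the unique and nondegenerate global minimizer.

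## 5 Examples

### 5.1 Repeated Roots

**Corollary 5.1.1.** *In the setting of Section 4.3:*

*(a) If $\Phi$ has no explosive root, then (3) holds, whatever the locations and Jordan structure of its unit roots.*

*(b) If $A$ and $B$ each have distinct eigenvalues, then the PMLE is $\sqrt T$-consistent.*

*(c) If $\Phi=\phi I$ with $|\phi|>1$, then the PMLE is consistent if and only if $M=N$.*

*(d) If $N=1$, then the PMLE is consistent if and only if $\Phi$ is regular.*

Part (d) recovers the known criterion for unrestricted vector autoregression. Parts (b) and (c) show that the Kronecker restriction changes it. For example, $A=B=\operatorname{diag}(1,2)$ gives the root $2$ two independent eigenvectors. Unrestricted least squares is then inconsistent, while the PMLE converges at rate $\sqrt T$.

### 5.2 A Non-normal Limit with Two Lags

**Proposition 5.2.1.** *Let $M=N=P=2$, with no covariates and standard Gaussian errors. Put $O=\operatorname{diag}(1,0)$, $A_1=A_2=O$, $B_1=\frac52O$ and $B_2=-O$. The only root of modulus at least one is the simple root $2$, and*

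$$\sqrt T\,\hat A_1(2,1)\xrightarrow{d}\frac{\sqrt3}{5}\,\zeta_1\mathbf 1\{|\zeta_1|>|\zeta_2|\},$$

*where $\zeta_1,\zeta_2$ are independent standard normal variables.*

The limit has an atom of mass one half at zero. Thus "almost every" cannot be replaced by "every" in Theorem 4.2.3(a). Both results of this section are proved in Appendix F.

## 6 Conclusion

The central limit theorem for the MARAC estimator extends from the stationary region to almost all of the parameter space, with the same covariance estimator. For one lag and stable covariates, consistency is decided exactly by the balance condition.

Our results are pointwise in the parameter, keep the dimensions fixed, and concern the global minimizer of the loss. Two questions remain open here. One is to classify the exceptional null set when $P\ge2$. The other is to construct standard errors at balanced but irregular coefficients, where we make no claim about $\hat\Xi$.

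## A Sample Moments

Put $y_t=\pi_us_t+F^tZ\in\mathcal W$ and $\tilde u_t=s_t-y_t$. Solving (2) gives $\tilde u_t=u_t+F^t\pi_s(s_0-u_0)$, where the last term is a geometrically decaying transient. For any matrix $\Delta$ with $n$ columns, define

$$\xi_t=(e_t,\tilde u_{t-1}),\qquad \hat\Gamma=\frac1T\sum_{t=1}^T\xi_t\xi_t^\top,\qquad d(\Delta)^2=\sum_{t=1}^T\|\Delta y_{t-1}\|^2 .$$

Let $w_j=\rho_j^T$ if $\rho_j>1$, and $w_j=T$ if $\rho_j=1$. Below, $C<\infty$, $\delta>0$ and $\varrho\in(0,1)$ denote constants that may change from line to line.

**Lemma A.0.1.** *(i) $\Gamma$ is positive definite on $\mathbb R^{MN}\times(V_s\oplus V_e)$. Moreover, $(Z,\sqrt T(\hat\Gamma-\Gamma))\xrightarrow{d}(Z,\mathbb G)$, with $\mathbb G$ centered Gaussian and independent of $Z$.*

*(ii) There is $\kappa_T=O_P(1)$ such that, simultaneously for all $\Delta$,*

$$\sqrt T\|\hat\Gamma-\Gamma\|\le\kappa_T,\qquad T\|\Delta|_{\mathcal W}\|\le\kappa_Td(\Delta),\qquad \Big\|\sum_t\Delta y_{t-1}\xi_t^\top\Big\|\le\kappa_Td(\Delta). \tag{5}$$

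*If the roots of modulus at least one are simple, we may also require*

$$\kappa_T^{-1}d(\Delta)\le\sum_{j\le r}w_j\|\Delta|_{\mathcal W_j}\|\le\kappa_Td(\Delta). \tag{6}$$

*Proof.* We use the following consequence of finite fourth moments. The variance of a quadratic form in the innovations is at most a constant times the sum of its squared coefficients.

(i) Suppose that $a^\top e_t+b^\top u_{t-1}=0$ almost surely. Independence gives $b^\top F^j\pi_s\varepsilon_1=0$ for $j\ge0$, and $b^\top F^{-j}\pi_e\varepsilon_1=0$ for $j\ge2$. Controllability and the Cayley–Hamilton theorem give $b\perp V_s\oplus V_e$, and then $a=0$.

The transient changes $\hat\Gamma$ by $O_P(T^{-1})$. Truncating the series for $u_t$ at $j=m$ changes the centered, normalized sum by a term whose variance tends to zero as $m\to\infty$, uniformly in $T$. The central limit theorem for finitely dependent sequences therefore applies. Deleting finitely many summands does not affect the limit, and $Z$ is a limit of functions of $s_0,\varepsilon_1,\dots,\varepsilon_m$. This gives independence from $Z$.

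(ii) Let $\mathcal Y_e$ and $\mathcal Y_u$ be the subspaces of $\mathbb R^T$ formed by the sequences $(b^\top F^{t-1}Z)_{t\le T}$ and $(b^\top\pi_us_{t-1})_{t\le T}$, respectively.

*Explosive part.* Every $f\in\mathcal Y_e$ satisfies a fixed linear recurrence that is stable when run backwards. Thus

$$|f_t|\le C\varrho^{T-t}\|f\|,\qquad \Big\|\sum_tf_t\xi_t\Big\|\le O_P(1)\|f\|. \tag{7}$$

The vectors $Z,\dots,F^{n-1}Z$ span $\mathcal C=\mathcal W\cap V_e$. Keeping the last $n$ terms of the sum gives

$$d(\Delta\pi_e)\ge\delta(Z)\|\Delta F^{T-n}|_{\mathcal C}\|\ge\delta(Z)\varrho^{-T}\|\Delta|_{\mathcal C}\|.$$

For simple roots $\mu$ with eigenvectors $v_\mu$, diagonalization gives $d(\Delta\pi_e)\asymp\sum_{|\mu|>1}|\mu|^T\|\Delta v_\mu\|$, with constants depending on $Z$.

*Unit part.* On the complex generalized eigenspace of a unit root $\omega$, write $F=\omega e^{\mathsf N}$ with $\mathsf N$ nilpotent. Choose a basis of Jordan chains $v,\mathsf Nv,\dots$, and call each $v$ a head. Let $\mathsf D_T$ multiply $\mathsf N^jv$ by $T^{j+1/2}$, so that $\mathsf D_T^{-1}\mathsf N\mathsf D_T=\mathsf N/T$. The $\omega$-component of $\bar y_t=\mathsf D_T^{-1}\pi_us_t$ satisfies

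$$\omega^{-t}\bar y_t^\omega=\sum_{l=1}^te^{(t-l)\mathsf N/T}\omega^{-l}\mathsf D_T^{-1}\varepsilon_l^\omega+O_P(T^{-1/2}),$$

uniformly in $t\le T$. By the functional central limit theorem, this process, indexed by $x=t/T$, converges weakly to the solution of $dY=\mathsf NY\,dx+d\mathbb B$ with $Y(0)=0$. Here $\mathbb B$ is a Brownian motion in the span of the heads. Its Hermitian covariance is nonsingular there, because controllability prevents a left eigenvector of $F$ from annihilating $\varepsilon_1$.

If $b^*Y\equiv0$, quadratic variation shows that $b$ annihilates the heads, and then $b^*\mathsf NY\equiv0$. Repeating this argument gives $b=0$. Hence $\int_0^1YY^*$ is almost surely positive definite.

For distinct roots $\omega,\omega'$, the cross block of $T^{-1}\sum_t\bar y_{t-1}\bar y_{t-1}^*$ tends to zero. This follows from asymptotic equicontinuity and the bounded partial sums of $(\omega\bar\omega')^t$. So this matrix, its inverse and $\max_t\|\bar y_t\|$ are all $O_P(1)$.

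Up to $O_P(1)$ terms from $s_0$ and the transient, each entry of $T^{-1/2}\sum_t\bar y_{t-1}\xi_t^\top$ is a quadratic form in the innovations. The coefficient of $(\varepsilon_l,\varepsilon_{l'})$, for $1\le l\le T$ and $l'\in\mathbb Z$, is at most $CT^{-1}\sum_{t=1}^T\varrho^{|t-l'|}$. The mean and variance are therefore bounded. It follows that, uniformly over $f\in\mathcal Y_u$,

$$\max_t|f_t|\le O_P(T^{-1/2})\|f\|,\qquad \Big\|\sum_tf_t\xi_t\Big\|\le O_P(1)\|f\|. \tag{8}$$

Also, $d(\Delta\pi_u)$ is within $O_P(1)$ factors of $\sqrt T\|\Delta\mathsf D_T\|$. The latter is at least $\delta T\|\Delta|_{V_u}\|$, and it has exactly that order for simple roots.

*Combination.* By (7) and (8), all cosines between $\mathcal Y_u$ and $\mathcal Y_e$ are $O_P(T^{-1/2})$. Hence

$$d(\Delta)^2=(1+o_P(1))\{d(\Delta\pi_u)^2+d(\Delta\pi_e)^2\}$$

uniformly in $\Delta$. This proves (5). Since $w_1\ge\dots\ge w_r$ for large $T$, it also proves (6). ∎

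**Convention.** From now on, we fix $\kappa<\infty$ and an outcome outside a null set, and let $T\to\infty$ through the indices with $\kappa_T\le\kappa$. Constants and the symbols $O,o$ may depend on $\kappa$ and $Z$. Since $\kappa_T=O_P(1)$, a random variable that is $O(1)$ or $o(1)$ in this sense for every $\kappa$ is $O_P(1)$ or $o_P(1)$, respectively.

By (5) and the positivity of $\Gamma$,

$$\text{the cosine between any sequences }(b^\top y_{t-1})_t\text{ and }(b'^\top\xi_t)_t\text{ is }O(T^{-1/2}). \tag{9}$$

The residual at $\beta'$ is $[I,-\Delta]\xi_t-\Delta y_{t-1}$. Therefore $L_T(\theta')=\ell(\theta',\hat\Gamma)+R_T(\theta')/T+\text{penalty}$, where

$$R_T(\theta')=\frac12\sum_t\|\Delta y_{t-1}\|_{\Omega'}^2-\sum_t(\Delta y_{t-1})^\top\Omega'[I,-\Delta]\xi_t .$$

This remainder vanishes on $\mathcal F(\mathcal W)$. On compact parameter sets, (5) gives

$$R_T\ge\delta\,d(\Delta)^2-C\,d(\Delta). \tag{10}$$

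## B Proof of Proposition 4.2.1

Let $S(\Delta)$ be the sample second-moment matrix of the residuals. By (5) and (9), for large $T$ and all $a$ and $\Delta$,

$$a^\top S(\Delta)a\ \gtrsim\ \|a\|^2+\|a^\top\Delta|_{V_s\oplus V_e}\|^2+d(a^\top\Delta)^2/T\ \gtrsim\ \|a\|^2+\|a^\top\Delta\|^2 .$$

Thus

$$2L_T(\theta')\ge\log\det\Sigma'+\delta\operatorname{tr}\{\Omega'(I+\Delta\Delta^\top)\}.$$

The right side has compact sublevel sets, and $L_T(\theta)=O(1)$. So minimizers exist and remain in a compact set. The same lower bound holds for $2\ell$ on the fiber, so $\Theta^*(Z)$ is nonempty and compact.

By (10), $d(\hat\Delta)^2=O(T)$, and (5) then gives $\hat\Delta|_{\mathcal W}\to0$. Every limit point of $\hat\beta$ therefore lies in the fiber. Since $R_T(\hat\theta)\ge-C$, we have $\ell(\hat\theta)\le\ell(\theta')+o(1)$ for each fixed $\theta'$ with $\beta'$ in the fiber. Hence all limit points of $\hat\theta$ lie in $\Theta^*(Z)$.

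To obtain the rate we use a lemma.

**Lemma B.0.1.** *Suppose that $\hat\theta\to\theta$ and that, near $\theta$,*

$$\ell(\theta')-\ell(\theta)\ge\delta\|\theta'-\theta\|^2-C\|\Delta|_{\mathcal W}\|. \tag{11}$$

*Then $\hat\theta-\theta=O(T^{-1/2})$ and $d(\hat\Delta)=O(1)$.*

*Proof.* Near $\theta$, the penalty and $\ell(\cdot,\hat\Gamma)-\ell(\cdot,\Gamma)$ have Lipschitz constants $O(T^{-1/2})$. Put $x=\sqrt T\|\hat\theta-\theta\|$ and $d=d(\hat\Delta)$. By (5), (10) and (11),

$$0\ge T\{L_T(\hat\theta)-L_T(\theta)\}\ge\delta x^2-Cx+\delta d^2-Cd .$$

So $x$ and $d$ are bounded. ∎

Now let $F$ be regular, and put

$$\ell_s(\theta')=\tfrac12\log\det\Sigma'+\tfrac12\operatorname{tr}\{\Omega'(\Sigma+\Delta\Gamma_s\Delta^\top)\}.$$

Since $V_e\subset\mathcal W$ and $e_t$ is independent of $\pi_su_{t-1}$, we have $\ell=\ell_s$ on the fiber. Near $\theta$ we have $|\ell-\ell_s|\le C\|\Delta|_{\mathcal W}\|$.

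The function $\ell_s$ is minimized exactly when $\Sigma'=\Sigma$ and $\Delta|_{V_s}=0$, and it grows quadratically in these quantities near $\theta$. Moreover, $\Pi(\cdot)$ determines $\beta$ up to signs and is an immersion at $\beta$. Thus $\hat\theta\to\theta$ and (11) holds. Lemma B.0.1 completes the proof. ∎

## C Proof of Theorem 4.2.2

Call coordinates $(a,b)$ on $\mathcal B$, centered at $\beta$, *adapted* if the following hold near the origin:

- $\mathcal F(\mathcal W)=\{b=0\}$;
- the derivative of $\Delta|_{\mathcal W}$ with respect to $b$ is injective;
- $d(\partial_a\Delta)\le Cd(\Delta)$ for each coordinate of $a$.

Under (C1), the constant rank theorem gives coordinates in which $\Delta|_{\mathcal W}$ is an immersion of $b$ alone. They are adapted, since $d(\partial_a\Delta)=0$.

Under (C2), the fibers $\mathcal F(\mathcal W_j)$ are nested submanifolds. Choose coordinates $(b_1,\dots,b_{r+1})$ in which $\mathcal F(\mathcal W_j)=\{b_1=\dots=b_j=0\}$. Some blocks may be empty. Then

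$$\|\Delta|_{\mathcal W_j}\|\asymp\sum_{i\le j}\|b_i\|,\qquad \|\partial_{b_i}\Delta|_{\mathcal W_j}\|\le C\|\Delta|_{\mathcal W_j}\|\quad(i>j). \tag{12}$$

The first relation follows from cleanness. The second holds because that derivative vanishes on $\mathcal F(\mathcal W_j)$. By (6), the coordinates $a=b_{r+1}$ and $b=(b_1,\dots,b_r)$ are adapted.

**Lemma C.0.1.** *Suppose that adapted coordinates exist, and let $\alpha$ consist of $a$ and centered local coordinates for $\Sigma'$. Suppose that $\Theta^*(Z)=\{\theta\}$ up to signs, and that $H=\partial_\alpha^2\ell(\theta)$ is positive definite. Then $\hat b=O(T^{-1})$ and*

$$\hat\alpha=-H^{-1}\partial_\alpha\ell(\theta,\hat\Gamma)+o(T^{-1/2}). \tag{13}$$

*Consequently, $\sqrt T(\hat\beta-\beta)\xrightarrow{d}\Lambda(Z)\mathbb G$. Regularity of $F$ is not required.*

*Proof.* Appendix B gives $\hat\theta\to\theta$. Inequality (11) holds because $H$ is positive definite, $\ell$ is locally Lipschitz in $b$, and $\|b\|\asymp\|\Delta|_{\mathcal W}\|$. Lemma B.0.1 and (5) give $\hat\alpha=O(T^{-1/2})$, $d(\hat\Delta)=O(1)$ and $\hat b=O(T^{-1})$.

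By adaptedness and (5), every term of $\partial_\alpha R_T(\hat\theta)$ is $O\{d(\hat\Delta)^2+d(\hat\Delta)\}=O(1)$. The first-order condition is therefore

$$\partial_\alpha\ell(\hat\theta,\hat\Gamma)=O(T^{-1}+\lambda),$$

and Taylor expansion gives (13).

The function $\partial_\alpha\ell(\theta,\cdot)$ is affine and vanishes at $\Gamma$. By the implicit function theorem, (13) therefore reads $\hat\beta-\beta=\Lambda(Z)(\hat\Gamma-\Gamma)+o(T^{-1/2})$. The map $\Lambda(Z)$ does not depend on the coordinates, and it is measurable as a limit of difference quotients of minimizers. Lemma A.0.1(i) gives the limit. ∎

In the regular case, $\ell=\ell_s$ on the fiber. So $H$ is block diagonal between $a$ and $\Sigma'$, and its $a$-block is $U^\top\mathcal IU$ with $U=\partial_a\beta'(0)$. Both blocks are positive definite. For $v\in\mathcal T(\mathcal W)$,

$$-\partial_v\ell(\theta,\hat\Gamma)=\frac1T\sum_te_t^\top\Omega\,d\Pi(v)\,\pi_ss_{t-1}.$$

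Apart from the transient, this is an average of stationary martingale differences with variance $v^\top\mathcal Iv$. With (13), this proves the first part of (3).

In the coordinates $(a,b)$, $\hat{\mathcal I}$ is the Gram matrix of the sequences $T^{-1/2}(\hat\Omega^{1/2}\,\partial\Delta(\hat\beta)\,s_{t-1})_t$. Split $s_{t-1}=\tilde u_{t-1}+y_{t-1}$.

- In a unit $a$-direction, the $y$-part has norm $O(T^{-1/2})$. The Gram matrix of the $\tilde u$-parts tends to $U^\top\mathcal IU$.
- In a unit $b$-direction, the $\tilde u$-part is bounded. The $y$-part has norm at least $\delta\sqrt T$, by (5).

Together with (9), these facts give $\hat{\mathcal I}_{aa}\to U^\top\mathcal IU$, $\hat{\mathcal I}_{bb}^{-1}\to0$ and $\hat{\mathcal I}_{ab}\hat{\mathcal I}_{bb}^{-1/2}\to0$. Block inversion gives $\hat\Xi\to\Xi$. ∎

## D Proof of Theorem 4.2.3

**Step 1: Cleanness is generic.** We use the fact that a nonzero real analytic function on a connected manifold vanishes only on a null set.

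Let $\mathcal B_0$ be the set where all $B_p\ne0$ and the autoregressive roots $\mu_i$ are distinct, differ from the covariate roots, and satisfy $\mu_i\mu_j\neq1$ for all $i,j$. Each requirement on the roots is the nonvanishing of a polynomial in $\beta$. These polynomials are not identically zero on $\mathcal B$: take $B_p=0$ for $p<P$, and $\Phi_P$ diagonal with distinct, small, nonzero entries. Thus $\mathcal B_0$ is open and has full measure.

Cover $\mathcal B_0$ by countably many connected open sets on which the simple roots can be labeled analytically. Let $I$ be a set of labels closed under conjugation. Let $V_I(\beta)$ be its spectral subspace and $O_I(\beta)$ the orthogonal projector onto it. The map $\Psi_I=(O_I,FO_I)$ is analytic, so its rank is locally constant outside a closed null set. Take $\beta$ outside all these sets.

Near $\beta$, the level set of $\Psi_I$ is $\mathcal F(V_I(\beta))$. Indeed, if $F'=F$ on $V_I(\beta)$, then this space is $F'$-invariant with the same simple eigenvalues, so it equals $V_I(\beta')$. The converse is immediate. Hence the fiber is a submanifold with tangent space $\ker d\Psi_I$, and this space is contained in $\mathcal T(V_I)$.

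For the reverse inclusion, view $\Psi_I$ as an analytic function of the unrestricted matrix $F$. If $\dot F$ vanishes on $V_I$, the same argument shows that this function is locally constant along the line $F+\tau\dot F$. Thus $\mathcal T(V_I)\subset\ker d\Psi_I$. Every $V_I$ is therefore clean, and (C2) holds.

If $I$ consists of nonzero autoregressive roots, the fiber is given by

$$\sum_p\mu^{-p}(\Phi_p'-\Phi_p)v_\mu=0\quad(\mu\in I),$$

where $v_\mu$ spans the kernel of $I_{MN}-\sum_p\mu^{-p}\Phi_p$. These equations are unchanged when $B_p,B_p',\mu$ become $\tau^pB_p,\tau^pB_p',\tau\mu$. So rescaling preserves cleanness, which proves (a).

For (b) we discard further null sets. On each component of the set where $\Psi_I$ has maximal rank, the condition $c\perp\ker d\Psi_I$ is analytic. It thus holds on a null set or everywhere. In the second case, $c^\top\beta'$ is locally constant on the level sets. The set where $c\perp T_\beta\mathcal B$ is also null. We may therefore assume that

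$$c\not\perp T_\beta\mathcal B,\quad\text{and}\quad c^\top\beta'\text{ is constant on }\mathcal F(\mathcal W_j)\text{ near }\beta\text{ whenever }c\perp\mathcal T(\mathcal W_j). \tag{14}$$

**Step 2: Linearization at all rates.** There are now no unit roots. Use the coordinates of (12), and put $w_{r+1}=\sqrt T$ and

$$h=(w_1b_1,\dots,w_{r+1}b_{r+1})\in\mathbb R^k .$$

Lemma B.0.1, (6) and (12) give $\hat h=O(1)$.

For $j\le r$, let $\pi_j$ be the spectral projector for modulus $\rho_j$, and put $y^j_t=\pi_jF^tZ$. Let $\pi_{r+1}=\pi_s$ and $y_t^{r+1}=\pi_ss_t$. Then $s_t=\sum_jy_t^j+\pi_eu_t$, and the sequence $(y_{t-1}^j)_{t\le T}$ has norm $O(w_j)$.

Define $m_T(h)=(\Sigma^{-1/2}\Delta s_{t-1})_{t\le T}$. Let $J_T$ be the matrix whose $i$-th block of columns is

$$w_i^{-1}\big(\Sigma^{-1/2}\,\partial_{b_i}\Delta(0)\,y^i_{t-1}\big)_{t\le T}.$$

We claim that the Jacobian of $m_T$ is $J_T+o(1)$, uniformly for bounded $h$. The contribution of $y^j$ to its $i$-th block is $O(w_j/w_i)\|\partial_{b_i}\Delta\,\pi_j\|$.

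- If $j>i$, this is $o(1)$.
- If $j<i$, it is $O(1/w_i)$, by (12).
- If $j=i$, continuity lets us evaluate the derivative at zero.

Finally, $\pi_eu_{t-1}$ enters with an exponentially small coefficient. This comes from $1/w_i$ when $i\le r$, and from (12) when $i=r+1$. The claim follows.

The derivative $\partial_{b_i}\Delta(0)[h_i]$ vanishes on $\mathcal W_{i-1}$. Its restriction to $\mathcal W_i$ determines $h_i$, where $\mathcal W_0=0$ and $\mathcal W_{r+1}=\mathbb R^n$. So (6) and (9) give

$$\|J_Th\|^2\asymp\sum_i\|\partial_{b_i}\Delta(0)[h_i]\,\pi_i\|^2\asymp\|h\|^2 .$$

Let $\bar e=(\Sigma^{-1/2}e_t)_{t\le T}$. Up to exponentially small terms, all the Jacobian columns above lie in the space of sequences $(\Delta_1y_{t-1}+\Delta_2\pi_ss_{t-1})_t$ with arbitrary $\Delta_1,\Delta_2$. That space is preserved by termwise multiplication by any matrix. The projection of $\bar e$ on it is $O(1)$, by (5), (9) and $\mathbb E[\pi_su_{t-1}e_t^\top]=0$.

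The $h$-derivative of $T$ times the penalty is $O(\sqrt T\lambda)=o(1)$, and $\hat\Sigma\to\Sigma$. The first-order condition therefore yields

$$\hat h=(J_T^\top J_T)^{-1}J_T^\top\bar e+o(1). \tag{15}$$

**Step 3: The score is mixed normal.** It suffices to work along subsequences on which all the bounded matrices $\rho_i^{-T}F^T\pi_i$ converge. The row block $t=T-l$ of the first $r$ column blocks of $J_T$ then equals $g_l(Z)+o(1)\varrho^l\|Z\|$. Here $g_l$ is a deterministic linear map of norm at most $C\varrho^l$. By (9),

$$J_T^\top J_T\xrightarrow{p}\mathcal J(Z)=\operatorname{diag}\Big(\sum_{l\ge0}g_l(Z)^\top g_l(Z),\ U^\top\mathcal IU\Big).$$

The limit is almost surely positive definite, by Step 2.

Let $m=\lfloor\sqrt T\rfloor$, and let $Z_m$ be the series for $Z$ truncated at $m$. Up to $o_P(1)$, the first $r$ blocks of $J_T^\top\bar e$ equal $\sum_{l<m}g_l(Z_m)^\top\bar e_{T-l}$. Given the history up to time $T-m$, this vector is exactly centered Gaussian, and its covariance tends to the first block of $\mathcal J(Z)$.

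The last block changes by $o_P(1)$ if its sum is stopped at $T-m$. By Lemma A.0.1(i), it converges to $\mathcal N(0,U^\top\mathcal IU)$ independently of $Z$. Hence

$$(Z,J_T^\top\bar e)\xrightarrow{d}\big(Z,\mathcal J(Z)^{1/2}\zeta\big),$$

with $\zeta\sim\mathcal N(0,I_k)$ independent of $Z$. By (15), the quadratic statistic in (b) converges to $\|\zeta\|^2$.

**Step 4: Contrasts.** Let $j$ be the largest index with $\partial_{b_j}(c^\top\beta')\ne0$ at the origin. By (14), $j$ exists and $c^\top\beta'$ is constant on $\{b_1=\dots=b_j=0\}$. For $i>j$, its $b_i$-derivative is therefore $O(1/w_j)$ when $h$ is bounded.

It follows that the gradient of $h\mapsto w_jc^\top\beta'$ converges, uniformly on bounded sets, to a nonzero deterministic vector $q$ supported on block $j$. Thus

$$w_jc^\top(\hat\beta-\beta)=q^\top\hat h+o(1),\qquad w_j^2\,c^\top\hat\Xi c/T=q^\top(J_T^\top J_T)^{-1}q+o(1).$$

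The $t$-statistic converges to $q^\top\mathcal J^{-1/2}\zeta/(q^\top\mathcal J^{-1}q)^{1/2}$, which is standard normal. The standard error has order $1/w_j$. Neither the normal nor the chi-squared limit depends on the subsequence. ∎

## E Proof of Theorem 4.3.2

Let $\mathcal L$ and $\mathcal R$ be the spans of the columns and rows of all matrices in $\mathcal W$. We have $\Phi\mathcal W=\mathcal W$. If $\Phi'=B'\otimes A'$ agrees with $\Phi$ on $\mathcal W$, then $A'\mathcal WB'^\top=\mathcal W$, and so $\mathcal L\subset A'\mathcal L$. Comparing dimensions, and arguing likewise for rows, we obtain

$$A'\mathcal L=\mathcal L,\qquad B'\mathcal R=\mathcal R. \tag{16}$$

**Step 1: Condition (C1) always holds.** The map $\Phi'|_{\mathcal W}$ depends only on $A'|_{\mathcal L}$ and $B'|_{\mathcal R}$. By (16), these restrictions are injective near the truth. The group $GL_M\times GL_N$ acts transitively on pairs of injective maps, and the dependence is equivariant. So the rank is constant. The normalization $\|A'\|=1$ removes only a direction along which $\Phi'$ is constant.

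If $\Phi$ is regular, then $V_e\subset\mathcal W$, so (4) holds. Appendix C then proves (a). From now on we may assume that $V_e\neq0$ and $Z\neq0$.

**Step 2: Balance is necessary.** Suppose that a Kronecker sum $\mathcal D$ violates (4). The curve

$$e^{\tau\mathcal D}\Phi=(e^{\tau G_2}B)\otimes(e^{\tau G_1}A)$$

stays in the fiber. Let $u_t^x$ be the $x$-block of $u_t$. Since $\mathbb E[u^x_{t-1}e_t^\top]=-\Phi^{-1}\pi_e\Sigma$, the derivative of $\ell$ along the curve at $\tau=0$ is

$$-\mathbb E[e_t^\top\Omega\mathcal D\Phi u^x_{t-1}]=\operatorname{tr}(\mathcal D\pi_e)\neq0 .$$

So the minimum of $\ell$ on the fiber is below $\ell(\theta)$.

When $\Phi'=\Phi$, the population residual is $e_t$ plus an independent term, and hence $\ell(\theta')\ge\ell(\theta)$. The compact set $\Theta^*(Z)$ therefore has positive distance from $\{\Phi'=\Phi\}$ almost surely. Proposition 4.2.1 gives (b).

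In the remaining steps, $\Phi$ is balanced.

**Step 3: $V_e\subset\mathcal L\otimes\mathcal R$.** Write $\pi_e=\sum_{|ab|>1}\pi_b^B\otimes\pi_a^A$ in terms of the spectral projectors of $A$ and $B$. Apply (4) with $G_2=0$ and with $G_1$ a projection whose kernel is $\mathcal L$. This gives

$$\sum_{|ab|>1}\operatorname{tr}(\pi^B_b)\operatorname{tr}(G_1\pi^A_a)=0 .$$

The factor $\operatorname{tr}(G_1\pi_a^A)$ is the multiplicity of $a$ as an eigenvalue of $A$ on $\mathbb R^M/\mathcal L$. All terms are nonnegative, so all vanish. Each generalized eigenspace of $A$ that occurs in the sum therefore lies in the complexification of $\mathcal L$. The same argument applies to $B$.

**Step 4: $\mathfrak h(\Phi')\ge\mathfrak h(\Phi)$ on the whole fiber.** We use three facts about complex linear algebraic groups [Borel, 1991, §§1, 4 and 11].

- The identity component has finite index.
- The group contains the semisimple parts of its elements, and algebraic homomorphisms preserve semisimple parts.
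- In a connected group, every semisimple element lies in a maximal torus, and all maximal tori are conjugate.

Complexify all spaces. Let $\mathsf G$ consist of the pairs $(g_1,g_2)\in GL(\mathcal L)\times GL(\mathcal R)$ such that $g_2\otimes g_1$ preserves $\mathcal W$ and acts there by an element of the Zariski closure of $\{(\Phi|_{\mathcal W})^j:j\in\mathbb Z\}$. This is an algebraic group whose image in $GL(\mathcal W)$ is commutative. By (16), it contains the restrictions of $(A,B)$ and $(A',B')$.

Choose $m\ge1$ such that the $m$-th powers of both pairs lie in the identity component. Their semisimple parts act identically on $\mathcal W$. Conjugate the second so that both lie in one torus. This changes neither its eigenvalues nor, by commutativity, its action on $\mathcal W$.

In suitable bases of $\mathcal L$ and $\mathcal R$, the two semisimple pairs are now diagonal, with entries $(a_i,b_j)$ and $(a_i',b_j')$. We have $a_ib_j=a_i'b_j'$ whenever some element of $\mathcal W$ has a nonzero $(i,j)$ coordinate. Put

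$$G_1=\operatorname{diag}(\log|a_i'/a_i|),\qquad G_2=\operatorname{diag}(\log|b_j'/b_j|),$$

extended by zero on complements. Their Kronecker sum vanishes on $\mathcal W$.

By Step 3, $V_e$ is spanned by the basis tensors with $|a_ib_j|>1$. Condition (4) extends to complex $G_1,G_2$ by linearity, and it gives the first equality in

$$m\,\mathfrak h(\Phi')\ \ge\sum_{|a_ib_j|>1}\log|a_i'b_j'|=\sum_{|a_ib_j|>1}\log|a_ib_j|=m\,\mathfrak h(\Phi).$$

**Step 5: A spectral identity.** To study $\ell$ we may assume that $\Sigma=I$, after replacing $X_t$ by $\Sigma_r^{-1/2}X_t\Sigma_c^{-1/2}$.

On the fiber, the residual $e_t-\Delta u_{t-1}$ is the sum of a filter of $\{e_t\}$ and an independent filter $r_t^\nu$ of $\{\nu_t\}$. The transfer function of the first filter is

$$\Psi(\omega)=I-\omega(\Phi'-\Phi)(I-\omega\Phi)^{-1}=(I-\omega\Phi')(I-\omega\Phi)^{-1}.$$

It has no pole on $|\omega|=1$, because $\Phi'-\Phi$ vanishes on $V_u$. Put $f=\Psi\Psi^*$, and let $\int$ denote the average over the unit circle. Jensen's formula gives $\int\log\det f=2\mathfrak h(\Phi')-2\mathfrak h(\Phi)$. Hence

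$$\ell(\theta')-\ell(\theta)=\{\mathfrak h(\Phi')-\mathfrak h(\Phi)\}+\frac12\int\{\operatorname{tr}(\Omega'f)-\log\det(\Omega'f)-MN\}+\frac12\mathbb E\|r^\nu_t\|^2_{\Omega'}. \tag{17}$$

All three terms are nonnegative, so $\theta$ is a global minimizer on the fiber. Uniqueness and nondegeneracy rest on the next lemma.

**Lemma E.0.1.** *Let $\varphi(x)=x$ or $\varphi(x)=e^x-1$. Let $\mathcal D$ be a Kronecker sum of real symmetric matrices that vanishes on $\mathcal W$ and satisfies*

$$\Phi^\top\varphi(\mathcal D)\Phi=-\varphi(-\mathcal D). \tag{18}$$

*Then $\mathcal D$ vanishes on $\mathcal L\otimes\mathcal R$, and hence on $V_u\oplus V_e$.*

*Proof.* Since $G_1Y=-YG_2$ on $\mathcal W$, the matrices $G_1$ and $G_2$ preserve $\mathcal L$ and $\mathcal R$. The kernel of $\mathcal D$ in $\mathcal L\otimes\mathcal R$ has the form

$$\mathcal K=\bigoplus_{i=1}^m\mathcal L_i\otimes\mathcal R_i,$$

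where $\mathcal L_i$ and $\mathcal R_i$ are nonzero eigenspaces with eigenvalues $d_i$ and $-d_i$, and the $d_i$ are distinct. Because $\mathcal W\subset\mathcal K$, we have $\mathcal L=\bigoplus\mathcal L_i$ and $\mathcal R=\bigoplus\mathcal R_i$, and $\mathcal W$ has a nonzero projection on every block. It suffices to prove that $m=1$.

Read (18) as an identity of bilinear forms on $\mathcal L\otimes\mathcal R$, where $\Phi$ is invertible. Comparing null spaces gives $\Phi\mathcal K=\mathcal K$. A rank-one matrix in $\mathcal K$ lies in a single block, and $\Phi$ preserves rank one there. Hence there is a permutation $\sigma$ with $A\mathcal L_i=\mathcal L_{\sigma i}$ and $B\mathcal R_i=\mathcal R_{\sigma i}$. Let $o$ be its order. Let $a_i$ and $b_i$ be the spectral radii of $A^o|_{\mathcal L_i}$ and $B^o|_{\mathcal R_i}$.

For $i\ne j$, (18) shows that $\Phi$ multiplies every squared norm in $\mathcal L_i\otimes\mathcal R_j$ by

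$$c_{ij}=-\varphi(d_j-d_i)/\varphi(d_{\sigma i}-d_{\sigma j}).$$

With $\psi_{ij}=\varphi(d_i-d_j)\varphi(d_j-d_i)$, we have $c_{ij}c_{ji}=\psi_{ij}/\psi_{\sigma i,\sigma j}$. The product of these ratios over $o$ steps is one. Therefore

$$(a_ib_i)(a_jb_j)=(a_ib_j)(a_jb_i)=1\qquad(i\ne j).$$

On the other hand, $\Phi^o$ commutes with the block projections. The projection of $\mathcal W$ on each block is thus a nonzero invariant subspace whose eigenvalues have modulus at least one. So $a_ib_i\ge1$ for all $i$. Since $Z\ne0$, at least one inequality is strict. This contradicts the last display unless $m=1$. ∎

**Step 6: Uniqueness.** Suppose that (17) vanishes. Then $f\equiv\Sigma'$, $\det\Sigma'=1$ and $r_t^\nu=0$. The first identity gives

$$(I-\omega\Phi')^*\Omega'(I-\omega\Phi')=(I-\omega\Phi)^*(I-\omega\Phi).$$

Comparing Fourier coefficients yields

$$\Phi'=\Sigma'\Phi,\qquad \Phi^\top(\Sigma'-I)\Phi=I-\Omega' .$$

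Thus $\Sigma'=I$ on $\Phi\mathcal W=\mathcal W$. Lemma E.0.1, with $\mathcal D=\log\Sigma'$, shows that $\Sigma'=I$ on $V_u\oplus V_e$. Since $\Sigma'-I\succeq I-\Omega'$, iteration gives

$$\Sigma'-I\succeq(\Phi^j)^\top(\Sigma'-I)\Phi^j\longrightarrow0 .$$

So $\Sigma'\succeq I$, and $\det\Sigma'=1$ forces $\Sigma'=I$ and $\Phi'=\Phi$. Then $r_t^\nu=0$ forces $\gamma_q'=\gamma_q$, because the stacked stationary covariate lags have nonsingular covariance.

**Step 7: Nondegeneracy.** Near $\theta$, the right side of (17) is at least

$$\delta\Big\{\int\|f-\Sigma'\|^2+\mathbb E\|r_t^\nu\|^2\Big\}.$$

The Hessian on the fiber is therefore positive definite if $\theta'\mapsto(f-\Sigma',r_t^\nu)$ has an injective derivative there at $\theta$.

A tangent vector in the kernel satisfies $\dot\Psi+\dot\Psi^*=\dot\Sigma$, where $\dot\Psi=-\omega\dot\Phi(I-\omega\Phi)^{-1}$. Multiply by $(I-\omega\Phi)^*$ on the left and by $I-\omega\Phi$ on the right. Comparing coefficients gives

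$$\dot\Phi=\dot\Sigma\Phi,\qquad \Phi^\top\dot\Sigma\Phi=\dot\Sigma .$$

The matrix $\dot\Sigma$ is a Kronecker sum of symmetric matrices, and it vanishes on $\mathcal W$ because $\dot\Phi$ does. By Lemma E.0.1 it vanishes on $V_u\oplus V_e$. Hence $\dot\Sigma=(\Phi^j)^\top\dot\Sigma\Phi^j\to0$. So $\dot\Sigma=0$ and $\dot\Phi=0$, and $\dot\gamma_q=0$ follows as in Step 6.

Steps 1, 6 and 7 verify the hypotheses of Lemma C.0.1, which proves (a). ∎

## F Proofs for Section 5

*Proof of Corollary 5.1.1.* In (a), $\Phi$ is regular.

For (b), use complex eigenbases of $A$ and $B$, with eigenvalues $a_i$ and $b_j$. Almost surely, $Z_{ij}\neq0$ whenever $|a_ib_j|>1$. For each explosive root $\mu$, the component $Z^\mu$ of $Z$ lies in the complexification of $\mathcal W$. It has at most one nonzero entry in each row and column. If $a_ib_j=\mu$, the $(i,j)$ entry of $\mathcal DZ^\mu$ is therefore $\{G_1(i,i)+G_2(j,j)\}Z_{ij}$. When $\mathcal D$ vanishes on $\mathcal W$, it follows that

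$$\operatorname{tr}(\mathcal D\pi_e)=\sum_{|a_ib_j|>1}\{G_1(i,i)+G_2(j,j)\}=0 .$$

In (c), $\pi_e=I$ and $\mathcal W=\operatorname{span}\{Z\}$. If $M=N$, then $Z$ is almost surely invertible. The equation $\mathcal DZ=0$ gives $G_2^\top=-Z^{-1}G_1Z$, so $\operatorname{tr}\mathcal D=M(\operatorname{tr}G_1+\operatorname{tr}G_2)=0$. If $M\ne N$, then $\mathcal L\otimes\mathcal R$ is a proper subspace of $V_e$, and balance fails by Step 3 of Appendix E.

In (d), $\mathcal L\otimes\mathcal R=\mathcal W$. By the same step, balance forces $Z$ to be cyclic on $V_e$, which implies regularity. The converse is part of Theorem 4.3.2. ∎

*Proof of Proposition 5.2.1.* The nonzero roots are $2$ and $1/2$, and $\mathcal W$ is spanned by the state $(2O,O)$. The map $\Pi(\beta')$ sends this state to $Y_1+Y_2$, where $Y_1=2A_1'OB_1'^\top$ and $Y_2=A_2'OB_2'^\top$. These are rank-one matrices near $5O$ and $-O$, so we can write

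$$Y_p=\begin{pmatrix}c_p&b_p\\a_p&a_pb_p/c_p\end{pmatrix}.$$

The numbers $a_p,b_p,c_p$ and the second columns of $A_p',B_p'$ are local coordinates on $\mathcal B$. Since $F$ is regular, Appendix B and (6) give $\hat\theta-\theta=O(T^{-1/2})$ and $\hat Y_1+\hat Y_2=4O+O(2^{-T})$.

Hold $\Sigma'$, the second columns, $c_1$, $c_2$ and $Y_1+Y_2$ at their estimated values. Since $1/\hat c_1+1/\hat c_2\to-4/5\neq0$, the pair $(a_1,b_1)$ remains free on a conic

$$(a_1-\delta_1)(b_1-\delta_2)=\delta_3,\qquad \delta_i=O(2^{-T}).$$

This conic is within Hausdorff distance $O(2^{-T/2})$ of the union of the coordinate axes.

Along the conic, $\Delta y_{t-1}$ is fixed. So $R_T$ varies by $o(1)$ on the part where $(a_1,b_1)=O(T^{-1/2})$. Each parameter there is exponentially close to a point of $\mathcal F(\mathcal W)$, at which $a_2=-a_1$, $b_2=-b_1$ and $a_1b_1=0$. Replacing it by that point changes $T\ell(\cdot,\hat\Gamma)$ by $o(1)$. On the fiber only the stable regressors enter, so the usual quadratic expansion applies.

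Put $\chi_t=X_{t-1}(1,1)/2-X_{t-2}(1,1)$. This is a stable first-order autoregression with limiting variance $1/3$. To first order, $a_1$ adds $a_1\chi_t$ to the fitted value of $X_t(2,1)$, and $b_1$ adds $b_1\chi_t$ to that of $X_t(1,2)$. The other coordinates enter these two equations, to first order, only through regressors independent of $\chi$. The Hessian has no cross block with $\Sigma'$.

Hence, with $(x_1,x_2)=\sqrt{T/3}\,(a_1,b_1)$, and uniformly on bounded parts of the rescaled conic,

$$TL_T=\text{constant}+\tfrac12\{(x_1-\zeta_{1T})^2+(x_2-\zeta_{2T})^2\}+o(1),$$

where

$$(\zeta_{1T},\zeta_{2T})=\sqrt{3/T}\,\sum_t\chi_t\,\big(E_t(2,1),E_t(1,2)\big)\xrightarrow{d}(\zeta_1,\zeta_2)$$

by the martingale central limit theorem.

The estimate $(\hat x_1,\hat x_2)$ is tight and minimizes $TL_T$ on the conic. The point of the two axes nearest to $(\zeta_1,\zeta_2)$ is almost surely unique. Thus $\hat x_1\xrightarrow{d}\zeta_1\mathbf 1\{|\zeta_1|>|\zeta_2|\}$. Since $\hat a_1=(5+o(1))\hat A_1(2,1)$, the result follows. ∎
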